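# $N$-Player Stochastic Differential Games with Fast Regime Switching and a Sharp Threshold for Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$-player stochastic differential games modulated by a Markov chain with generator $\lambda Q$. One regime has a small volatility $\varepsilon$, and the others have fixed positive volatilities. The data are smooth, the control costs are quadratic, and the averaged Nash system, which is uniformly parabolic, is assumed to have a smooth solution. We show that averaging of bounded Markovian Nash equilibria, as $\lambda\to\infty$ and $\varepsilon\to0$, is governed by the product $\lambda\varepsilon^2$, with an explicit critical value $\theta_*$. Above $\theta_*$, values and strategies converge at rate $\varepsilon^2$. Below $\theta_*$, uniform convergence of the strategies fails for Baire-generic running costs. For a relative performance game with an even number $N$ of players, $\theta_*=1/(2N(N-1))$, and the threshold is also sharp for the values. Below it, running costs that tend to zero in $C^\infty$ can lower every player's equilibrium cost by an amount that does not vanish.

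## 1. Introduction

When the environment of a control problem switches rapidly, one usually replaces it by its average. This paper asks whether the same can be done for the closed-loop equilibrium of a game.

Nash systems with nondegenerate noise are studied in [2, 6, 11, 18]. Wang and Chakraborty [17] treat games modulated by a finite-state Markov chain. Two of their hypotheses are an upper bound on the transition rates and a lower bound on the volatility in every regime. Under fast switching, one might expect only the averaged volatility to matter, since each spell in a quiet regime is very short. We show that this is false, and that the two quantities interact through their product.

Averaging is well developed for switching diffusions and their control [19], and for zero-sum games [1]. Two-scale mean field games are considered in [9]. For linear-quadratic Nash games with a *controlled* fast variable, the formal reduction can give the wrong limit [12, 15]. Here the fast variable is exogenous. The closest work is that of Bressan and Shen [4, 5], see also [3]. They showed that the Nash system without noise is often not hyperbolic, and is then ill-posed. This is the source of our instability. In our setting, however, the noise does not vanish in the limit, and the limiting system is uniformly parabolic. Small noise combined with large populations is studied under monotonicity in [7]. We know of no earlier threshold for the averaging of a Nash system. Our results have two parts.

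**Games with general interaction.** We work with smooth data, quadratic control costs, scalar volatilities depending only on the regime, and a smooth solution of the averaged system. From that solution we compute a number $\theta_*$. *(i) Averaging above the threshold:* if $\lambda\varepsilon^2\ge\theta>\theta_*$ and $\varepsilon$ is small, there is a unique bounded Markovian equilibrium, and it lies within $O(\varepsilon^2)$ of the averaged one. *(ii) Generic failure below the threshold:* along any sequence with $\lambda\to\infty$ and $\lambda\varepsilon^2\to\theta$, the strategies converge uniformly for only a meager subset of the running costs with $\theta_*>\theta$.

**A game with mean field interaction.** In a relative performance game with an even number of players, only the volatility switches. *(i) The exact threshold:* it equals $1/(2N(N-1))$. *(ii) Failure for the values:* below it, perturbations smaller than every power of $\varepsilon$ can make every player strictly better off in the limit.

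The product $\lambda\varepsilon^2$ has a simple meaning. During a quiet spell, a player's control moves her state by about $1/\lambda$, while noise moves it by about $\varepsilon/\sqrt\lambda$. Thus $\lambda\varepsilon^2$ is the squared noise-to-signal ratio with which the others observe her. This recalls the trade-off between monitoring and discounting in repeated games [16], although we have no multiplicity of equilibria to exploit.

On the technical side, our main estimate combines growth in the quiet regime with smoothing in the others. The passage from linear to nonlinear instability follows the scheme of Guo and Strauss [14] and Grenier [13]. The example uses a Landau amplitude equation, a standard tool in pattern formation [8], which we justify directly.

*Structure and Organization of the Paper.* Section 2 introduces the game, proves the linear estimates, and ends with the general dichotomy, Theorem 2.11. Section 3 treats the relative performance game and proves Theorem 3.5. Section 4 records what remains open.

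**Notation 1.1.**

- (N1) We write $\mathbf x=(x^1,\dots,x^N)\in\mathbb R^{Nd}$, and $\nabla_j$ for the gradient in $x^j$. The imaginary unit is $\mathrm i$.
- (N2) $\|\cdot\|$ is the supremum norm over all variables that are not displayed.
- (N3) $C_b^\infty$ is the space of smooth functions of $\mathbf x$ that are bounded together with all their derivatives. $\mathcal F$ is the Fréchet space of families $f=(f^k(\cdot,\cdot,i))_{k,i}$ with entries in $C([0,T];C_b^\infty)$.
- (N4) Throughout, $h=\varepsilon^2$.

## 2. Fast Switching $N$-player Game with General Interaction

### 2.1. The game

Let $I$ be a Markov chain on $\mathcal S=\{0,1,\dots,s_0\}$, $s_0\ge1$, with generator $\lambda Q$, $\lambda\ge1$. Let $W^1,\dots,W^N$ be independent Brownian motions in $\mathbb R^d$, independent of $I$. Player $k$ chooses $\beta^k_s\in\mathbb R^m$, has state
$$dX^k_s=\big[b_1^k(s,\mathbf X_s,I_s)+b_2^k(I_s)\beta_s^k\big]ds+\sigma_{I_s}dW^k_s,$$
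and minimizes
$$J_k=\mathbb E\Big[\int_t^T\Big(\tfrac12|\beta^k_s|^2+f^k(s,\mathbf X_s,I_s)\Big)ds+g^k(\mathbf X_T)\,\Big|\,\mathbf X_t=\mathbf x,\ I_t=i\Big].$$

**Definition 2.1.** A *bounded Markovian Nash equilibrium* is a profile of bounded measurable feedbacks $\phi^k(t,\mathbf x,i)$ such that, from every initial condition, no player can lower her cost by using another such feedback. Feedbacks that agree almost everywhere are identified.

### 2.2. Assumptions

The following is assumed throughout.

**Hypothesis 2.2.**

- (H1) $Q=(q_{ij})$ is irreducible, with invariant law $\pi$. We put $q=-q_{00}>0$.
- (H2) $\sigma_0=\varepsilon\in(0,1]$, and $\sigma_1,\dots,\sigma_{s_0}$ are fixed positive numbers.
- (H3) $b_1^k$ and $\nabla g^k$ are smooth and bounded, together with all their derivatives, and $f\in\mathcal F$.

We call regime $0$ *quiet* and the other regimes *noisy*.

### 2.3. The Nash system and its average

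From now on $t$ denotes the time remaining, and the coefficients are reparametrized accordingly. Put $B_i^k=b_2^k(i)b_2^k(i)^\top$. For $p=(p_{kj})$ with $p_{kj}\in\mathbb R^d$, define
$$H^i_k(t,\mathbf x,p)=f^k(t,\mathbf x,i)+\sum_jb_1^j(t,\mathbf x,i)\cdot p_{kj}-\tfrac12p_{kk}\cdot B_i^kp_{kk}-\sum_{j\ne k}p_{kj}\cdot B_i^jp_{jj}.$$
With $v^i=(v_k(\cdot,\cdot,i))_k$ and $p_{kj}=\nabla_jv_k$, the Nash system is
$$\partial_tv^i=\tfrac12\sigma_i^2\Delta v^i+H^i(t,\mathbf x,\nabla v^i)+\lambda(Qv)^i,\qquad v^i(0)=g.\tag{Nash-HJB}$$
With $\bar\sigma^2=\sum_{i\ne0}\pi_i\sigma_i^2>0$, the averaged system is
$$\partial_t\bar v=\tfrac12\bar\sigma^2\Delta\bar v+\sum_i\pi_iH^i(t,\mathbf x,\nabla\bar v),\qquad\bar v(0)=g.\tag{Av-HJB}$$
The latter is the Nash system of a game without switching. A classical solution of either system is called *regular* if its difference from $g$ is continuous in time with values in $C_b^\infty$. The associated feedbacks are
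$$\hat\phi^k=-b_2^k(i)^\top\nabla_kv_k^i,\qquad\bar\phi^k=-b_2^k(i)^\top\nabla_k\bar v_k.$$

The next lemma collects standard facts. Its constants may depend on $\lambda$ and $\varepsilon$.

**Lemma 2.3.**

(a) *Each system has a unique maximal regular solution, which extends to $[0,T]$ if its gradient stays bounded. Mild solutions with bounded gradient are regular. Solutions for running costs $f,\tilde f$ with gradients bounded by $R$ satisfy $\|v-\tilde v\|+\|\nabla v-\nabla\tilde v\|\le C_R\|f-\tilde f\|$.*

(b) *A bounded Markovian Nash equilibrium exists if and only if (Nash-HJB) has a regular solution on $[0,T]$. It is then unique and equals $\hat\phi$. Its costs are $v$, and $\|\nabla v\|$ is bounded in terms of $\|\hat\phi\|$ and $\|f\|$.*

*Proof.* For (a), apply Duhamel's formula to $v-g$ and use $\|\nabla e^{t\Delta}\varphi\|\le Ct^{-1/2}\|\varphi\|$. Local existence follows by contraction. Uniqueness and stability follow from the singular Gronwall inequality: for bounded $y\ge0$, the bound $y(t)\le a+C\int_0^t(t-s)^{-1/2}y(s)\,ds$ implies $y\le C'a$ on $[0,T]$ [10, Section 7.1]. The same inequality, applied to difference quotients, bounds each higher derivative for as long as the gradient is bounded.

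For (b), a regular solution yields an equilibrium by Itô's formula. Conversely, the costs $J$ of a bounded profile $\phi$ solve a linear system with bounded measurable drift and source. The argument above bounds $\|\nabla J\|$ in terms of $\|\phi\|$ and $\|f\|$, and $J\in W^{1,2}_{p,\mathrm{loc}}$ for all finite $p$.

Suppose player $k$ deviates to $\tilde\phi^k=-(b_2^k)^\top\nabla_kJ_k$. By the Itô–Krylov formula, her cost changes by $-\frac12\mathbb E\int|\phi^k-\tilde\phi^k|^2ds$. By Girsanov's theorem and irreducibility, $(\mathbf X_s,I_s)$ has a positive density. So at an equilibrium $\phi^k=\tilde\phi^k$ almost everywhere, and $J$ is a mild solution of (Nash-HJB). ∎

Let $\mathcal O\subset\mathcal F$ be the set of running costs for which (Av-HJB) has a regular solution on $[0,T]$. By Lemma 2.3, $\mathcal O$ is open for the supremum norm, and $f\mapsto\nabla\bar v$ is continuous in that norm. Global solvability for bounded data is the subject of [6, 17, 18]. We do not use those results.

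Fix $f\in\mathcal O$ and let $\mathcal A^i(t,\mathbf x)=D_pH^i(t,\mathbf x,\nabla\bar v)$. For a plane wave $w=e^{\mathrm i\xi\cdot\mathbf x}\mathsf e$, with $\xi=(\xi^1,\dots,\xi^N)$ and $\mathsf e\in\mathbb C^N$, we have
$$\mathcal A^0\nabla w=\mathrm i\big(\mathbf b\cdot\xi-M(t,\mathbf x,\xi)\big)w,\qquad M_{kj}=\mathbf 1_{\{k\ne j\}}\nabla_j\bar v_k\cdot B_0^j\xi^j,\tag{2.1}$$
where $\mathbf b^j=b_1^j(t,\mathbf x,0)-B_0^j\nabla_j\bar v_j$.

**Definition 2.4.** The *threshold* of $f\in\mathcal O$ is
$$\theta_*(f)=\frac{\Gamma^2}{2q},\qquad\Gamma=\sup\big\{|\operatorname{Im}z|:\ z\in\operatorname{spec}M(t,\mathbf x,\xi),\ t\in[0,T],\ \mathbf x\in\mathbb R^{Nd},\ |\xi|=1\big\}.$$

The spectrum is uniformly continuous on bounded sets of matrices, so $\theta_*$ is continuous on $\mathcal O$.

**Remark 2.5.** For $N=2$ the eigenvalues satisfy $z^2=M_{12}M_{21}$, and hence
$$\theta_*=\frac1{4q}\sup_{t,\mathbf x}|B_0^2\nabla_2\bar v_1|\,|B_0^1\nabla_1\bar v_2|.$$
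Taking $t=0$ gives a lower bound that involves $g$ but not $f$. A positive threshold is therefore typical when each player affects the other.

### 2.4. Linear estimates

**Strategy of proof.** We correct $\bar v$ so that it solves (Nash-HJB) exactly for a nearby running cost. We estimate the linearization at this solution separately in the quiet and noisy regimes. Proposition 2.9 combines the two estimates and is used on both sides of the threshold. In this subsection, constants do not depend on $\lambda$ or $\varepsilon$.

**Lemma 2.6.** *There are $\psi,\rho\in\mathcal F$, of sizes $O(\lambda^{-1})$ and $O(\lambda^{-1}+h)$ in every seminorm, such that $v_*=\bar v+\psi$ solves (Nash-HJB) with running cost $f-\rho$. The coefficients $\mathcal A_*^i=D_pH^i(t,\mathbf x,\nabla v_*^i)$ are uniformly Lipschitz in $(t,\mathbf x)$, and $\mathcal A^i_*=\mathcal A^i+O(\lambda^{-1})$.*

*Proof.* Put $r^i=\frac12\mathbf 1_{\{i\ne0\}}\sigma_i^2\Delta\bar v+H^i(\nabla\bar v)-\partial_t\bar v$. Then $\sum_i\pi_ir^i=0$, and $e^{tQ}$ decays exponentially on such vectors. Hence
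$$\psi(t)=\int_0^te^{\lambda(t-s)Q}r(s)\,ds$$
is $O(\lambda^{-1})$, and $\partial_t\psi=\lambda Q\psi+r$ is $O(1)$, in every seminorm. Substitution gives the claim with
$$\rho^i=\tfrac12\sigma_i^2\Delta\psi^i+\tfrac h2\mathbf 1_{\{i=0\}}\Delta\bar v+H^i(\nabla v_*^i)-H^i(\nabla\bar v).\qquad∎$$

Define
$$(\mathcal Lw)^i=\partial_tw^i-\tfrac12\sigma_i^2\Delta w^i-\mathcal A_*^i\nabla w^i-\lambda(Qw)^i.$$
If $v$ solves (Nash-HJB) with running cost $f-\rho+F$, then $w=v-v_*$ satisfies
$$\mathcal Lw=F+\mathcal R(\nabla w),\qquad w(0)=0,\qquad|\mathcal R(p)|\le C|p|^2,\tag{2.2}$$
where $\mathcal R$ is the quadratic part of $H$.

**Lemma 2.7.** *Let $S(t,s)$ be the solution operator of $\partial_tw=\frac h2\Delta w+\mathcal A^0\nabla w$. For each $\omega>\Gamma^2/2$ there is $C$ such that, for all small $h$ and all $\varphi\in C_b^\infty$,*
$$\|\nabla S(t,s)\varphi\|\le Ce^{\omega(t-s)/h}\min\Big\{\frac{\|\varphi\|}{\sqrt{h(t-s)}},\ \|\nabla\varphi\|\Big\}.$$

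*Proof.* In the variables $\tau=(t-s)/h$ and $y=\mathbf x/h$, the equation is $\partial_\tau w=\frac12\Delta_yw+\mathcal A^0\nabla_yw$. Its coefficients are bounded and have Lipschitz constant $O(h)$.

*Step 1: Frozen coefficients.* With coefficients frozen at any point, the fundamental solution $G_\tau$ has Fourier transform
$$\hat G_\tau(\xi)=e^{-\tau|\xi|^2/2}e^{\mathrm i\tau(\mathbf b\cdot\xi-M(\xi))}.$$
Schur triangularization gives $|e^{-\mathrm i\tau M(\xi)}|\le C(1+\tau|\xi|)^Ne^{\Gamma\tau|\xi|}$. The matrix $M$ is linear in $\xi$. Thus the $\xi$-derivatives of this exponential are iterated integrals of products of bounded matrices and such exponentials, with total time $\tau$. For every multi-index $\mathsf a$ it follows that
$$\big|\partial_\zeta^{\mathsf a}\big[\hat G_\tau(\zeta/\sqrt\tau)\big]\big|\le C_{\mathsf a}(1+\tau+|\zeta|)^{C_{\mathsf a}}\,e^{\Gamma^2\tau/2}\,e^{-(|\zeta|-\Gamma\sqrt\tau)^2/2}.$$
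Fourier inversion, using derivatives up to order $Nd+2$, gives
$$\int(1+|y|)|G_\tau(y)|\,dy\le C(1+\tau)^Ce^{\Gamma^2\tau/2},\qquad\tau>0,\tag{2.3}$$
uniformly in the freezing point.

*Step 2: Variable coefficients.* Fix $\omega'\in(\Gamma^2/2,\omega)$. Choose $L\ge1$ so that the right side of (2.3) at $\tau=L$ is at most $e^{\omega'L}-1$. The singular Gronwall inequality gives
$$\|w(\tau)\|+\sqrt\tau\,\|\nabla_yw(\tau)\|\le C_L\|w(0)\|,\qquad\tau\le2L.\tag{2.4}$$
To estimate $w(L,y_0)$, freeze the coefficients at $(0,y_0)$. The error in the coefficients is at most $Ch(L+|y-y_0|)$. Duhamel's formula, (2.3) and (2.4) give, for small $h$,
$$|w(L,y_0)|\le(e^{\omega'L}-1+C_Lh)\|w(0)\|\le e^{\omega'L}\|w(0)\|.$$
Iterate this bound, and use (2.4) on a final interval of length between $L$ and $2L$. We obtain
$$\|w(\tau)\|\le Ce^{\omega'\tau}\|w(0)\|,\qquad\|\nabla_yw(\tau)\|\le C\tau^{-1/2}e^{\omega\tau}\|w(0)\|.$$
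The second inequality is the first claimed bound. For the other, note that each $\mathbf x$-derivative of $w$ solves the original equation with a source bounded by $C\|\nabla w\|$. The first inequality and Gronwall's lemma on $[0,T]$ complete the proof. ∎

**Lemma 2.8.** *The semigroup $P_t$ of $\partial_tw^i=\frac12\sigma_i^2\Delta w^i+\lambda(Qw)^i$ is a contraction for $\|\cdot\|$. For $i\ne0$ it satisfies $\|\nabla(P_t\varphi)^i\|\le Ct^{-1/2}\|\varphi\|$.*

*Proof.* Conditionally on the chain, $P_t$ convolves $\varphi^{I_t}$ with a Gaussian of variance $\int_0^t\sigma_{I_s}^2ds\ge cO_t$, where $O_t$ is the time spent in noisy regimes. It suffices to show that $\mathbb E_iO_t^{-1/2}\le Ct^{-1/2}$ for $i\ne0$. By scaling we may take $\lambda=1$.

If $\varsigma$ is the first holding time, then $O_t\ge t\wedge\varsigma$. This settles the case $t\le1$. Irreducibility gives $\max_j\mathbb E_je^{-O_1}<1$. By the Markov property and Chebyshev's inequality, $\mathbb P_i(O_t\le ct)\le Ce^{-ct}$ for some $c>0$. For $t\ge1$, Hölder's inequality now yields
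$$\mathbb E_iO_t^{-1/2}\le(ct)^{-1/2}+\big(\mathbb E_i(1\wedge\varsigma)^{-3/4}\big)^{2/3}(Ce^{-ct})^{1/3}\le Ct^{-1/2}.\qquad∎$$

On an interval $[t_0,t_1]\subset[0,T]$, write $[u]_\gamma=\sup_te^{-\gamma(t-t_0)}\|u(t)\|$.

**Proposition 2.9.** *For each $\eta>0$ there is $C_\eta$ with the following property. Suppose that $\gamma,\lambda,h^{-1}\ge C_\eta$ and*
$$h(\gamma+\lambda q)\ge\tfrac12\Gamma^2+\eta.\tag{2.5}$$
*If $\mathcal Lw=F$ on $[t_0,t_1]$ and $w(t_0)=0$, with $w$ and $F$ continuous with values in $C_b^\infty$, then $[\nabla w]_\gamma\le C_\eta[F]_\gamma$.*

*Proof.* Treat $\mathcal A_*\nabla w+F$ as a source for $P_t$. Lemma 2.8 gives
$$\max_{i\ne0}[\nabla w^i]_\gamma\le C\gamma^{-1/2}\big([\nabla w]_\gamma+[F]_\gamma\big).\tag{2.6}$$
In the quiet regime,
$$w^0(t)=\int_{t_0}^te^{-\lambda q(t-s)}S(t,s)\Big[F^0+(\mathcal A_*^0-\mathcal A^0)\nabla w^0+\lambda\sum_{i\ne0}q_{0i}w^i\Big](s)\,ds.$$
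Take $\omega=(\Gamma^2+\eta)/2$ and $\gamma'=\gamma+\lambda q-\omega/h$. By (2.5), $h\gamma'\ge\eta/2$ and $\gamma'\ge c_\eta\lambda$. Apply the first bound of Lemma 2.7 to the first two terms in the bracket, and the second bound to the sum. This gives
$$[\nabla w^0]_\gamma\le\frac C{\sqrt{h\gamma'}}\Big([F]_\gamma+\frac1\lambda[\nabla w^0]_\gamma\Big)+\frac{C\lambda}{\gamma'}\max_{i\ne0}[\nabla w^i]_\gamma.$$
Combining this with (2.6), we get
$$[\nabla w]_\gamma\le C[F]_\gamma+C(\gamma^{-1/2}+\lambda^{-1})[\nabla w]_\gamma.$$
The last term is absorbed when $\gamma$ and $\lambda$ are large. ∎

### 2.5. The threshold for averaging

Consider sequences with
$$\lambda_n\to\infty,\qquad\theta_n:=\lambda_n\varepsilon_n^2\to\theta\in[0,\infty).\tag{2.7}$$
For $f\in\mathcal O$, let $\mathcal E_n(f)=\max_k\|\hat\phi^k-\bar\phi^k\|$. Here $\hat\phi$ is the bounded Markovian equilibrium for $(\lambda_n,\varepsilon_n,f)$, and $\bar\phi$ is the averaged feedback for $f$. We set $\mathcal E_n(f)=\infty$ if there is no such equilibrium.

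**Proposition 2.10.** *Assume (2.7), and let $f\in\mathcal O$ satisfy $\theta_*(f)>\theta$. There is $\delta>0$ such that, for every integer $K\ge1$, one can find $f_n\in\mathcal O$ with*
$$\max_{l<K}\|\nabla^l(f_n-f)\|\to0,\qquad\liminf_n\mathcal E_n(f_n)\ge\delta.$$

*Proof.* Put $\omega_*=\Gamma^2/2-q\theta>0$ and $\omega^\pm=(1\pm\frac1{8K})\omega_*$. All statements below are for large $n$.

*Step 1: A growing wave packet.* The matrix $M$ is real, so its spectrum is symmetric under conjugation. We can therefore choose $t_0<T$, $\mathbf x_0$ and $\xi$ with $|\xi|=\Gamma$ such that
$$-\tfrac12|\xi|^2-q\theta+\mathrm i\big(\mathbf b\cdot\xi-M(\xi)\big),$$
evaluated at $(t_0,\mathbf x_0)$, has an eigenvalue with real part in $(\omega^-,\omega_*]$.

Replace $\theta$ by $\theta_n$ and $\bar v$ by $v^0_*$, and write $M_*$ for the resulting $M$. The new matrix has an eigenvalue $\mu_n$ with $\omega_n:=\operatorname{Re}\mu_n\in(\omega^-,\omega^+)$, and a unit eigenvector $\mathsf e_n$. This is also an eigenvector of $M_*(\xi)$, for an eigenvalue with imaginary part at least $\Gamma^2/2$. The form of $M_*$ in (2.1) then implies
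$$\max_j|b_2^j(0)^\top\xi^j|\,|\mathsf e_{n,j}|\ge c_1,\tag{2.8}$$
with $c_1>0$ independent of $K$ and $n$.

Let $\chi$ and $\zeta$ be smooth functions with values in $[0,1]$. We take $\chi$ compactly supported and equal to $1$ on the unit ball. We take $\zeta=0$ on $(-\infty,0]$ and $\zeta=1$ on $[1,\infty)$. With $\tau=(t-t_0)/h$, define
$$a(t)=h^Ke^{\omega_n\tau},\qquad Z=h^{K+1}\chi\Big(\frac{\mathbf x-\mathbf x_0}{\sqrt h}\Big)\operatorname{Re}\big(e^{\mu_n\tau+\mathrm i\xi\cdot(\mathbf x-\mathbf x_0)/h}\mathsf e_n\big),$$
$$\tilde w^0=\zeta(\tau)Z,\qquad\tilde w^i=\frac{2h\theta_nq_{i0}}{\sigma_i^2\Gamma^2}\,\zeta(\tau)Z\quad(i\ne0).$$
We consider only times $t\ge t_0$ with $a(t)\le1$, so that $t-t_0=O(h\log(1/h))$. We claim that
$$\mathcal L\tilde w=F_n+E_n,\qquad F_n^i=\mathbf 1_{\{i=0\}}h^{-1}\zeta'(\tau)Z,\qquad\|E_n(t)\|\le C\sqrt h\,a(t).$$
In the quiet regime, the terms of order $a$ other than $F_n$ cancel by the eigenvalue equation. In a noisy regime, the leading part of $-\frac12\sigma_i^2\Delta\tilde w^i$ cancels $-\lambda q_{i0}\tilde w^0$. Derivatives of $\chi$ and the variation of $\mathcal A^0_*$ on its support contribute $O(\sqrt h\,a)$. All other terms are $O(ha)$. This proves the claim.

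Set $f_n=f-\rho+F_n$. Since $\|\nabla^lF_n\|=O(h^{K-l})$, the sequence $f_n$ converges as required. In particular $f_n\in\mathcal O$, and its averaged feedback converges uniformly to that of $f$.

*Step 2: The nonlinear solution follows the packet.* We may assume that (Nash-HJB) with running cost $f_n$ has a regular solution $v$ on $[0,T]$, since otherwise $\mathcal E_n(f_n)=\infty$. By uniqueness, $w=v-v_*$ vanishes up to time $t_0$. By (2.2), $w=\tilde w+y_1+y_2$, where
$$\mathcal Ly_1=-E_n,\qquad\mathcal Ly_2=\mathcal R(\nabla w),\qquad y_1(t_0)=y_2(t_0)=0.$$
Apply Proposition 2.9 to $y_1$ with $\gamma=\omega^+/h$ and $\eta=\omega_*/(16K)$. Since $\tau\le K\log(1/h)/\omega_n$ and $K(\omega^+-\omega_n)/\omega_n\le2/7$, we obtain
$$\|\nabla y_1(t)\|\le C_K\sqrt h\,e^{(\omega^+-\omega_n)\tau}a(t)\le C_Kh^{3/14}a(t).$$
Apply it to $y_2$ with $\gamma=2\omega_n/h$ and $\eta=\omega_*/2$. For as long as $\|\nabla w(t)\|\le2\Gamma a(t)$, this gives
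$$\|\nabla y_2(t)\|\le C_1a(t)^2,$$
where $C_1$ does not depend on $K$.

Choose $a_*\in(0,1]$ with $C_1a_*\le\Gamma/2$ and $C_1a_*\max_j|b_2^j(0)|\le c_1/2$. We have $\|\nabla\tilde w(t)\|\le(\Gamma+o(1))a(t)$. By continuity, the bound $\|\nabla w(t)\|\le2\Gamma a(t)$ therefore persists up to the time $t_1$ at which $a(t_1)=a_*$.

At that time $t_1<T$ and $\zeta=1$. The phase of $Z$ runs through a full period in the ball where $\chi=1$. Hence (2.8) gives
$$\max_j\|b_2^j(0)^\top\nabla_jw_j^0(t_1)\|\ge\tfrac12c_1a_*-o(1).$$
Since $\nabla v_*-\nabla\bar v\to0$ uniformly, we may take $\delta=c_1a_*/2$. ∎

We can now prove the main result.

**Theorem 2.11.** *Assume Hypothesis 2.2.*

(i) *Let $f\in\mathcal O$, with averaged solution $\bar v$, and let $\theta>\theta_*(f)$. There are $c,C>0$ with the following property. If $\lambda\varepsilon^2\ge\theta$, $\tilde f\in\mathcal F$ and $\varepsilon^2+\|\tilde f-f\|\le c$, then the game with running cost $\tilde f$ has a unique bounded Markovian Nash equilibrium, and its values satisfy*
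$$\|v-\bar v\|+\|\nabla v-\nabla\bar v\|\le C\big(\varepsilon^2+\|\tilde f-f\|\big).$$

(ii) *Assume (2.7), and let $\mathcal O_\theta$ be the open set $\{f\in\mathcal O:\theta_*(f)>\theta\}$. Then $\limsup_n\mathcal E_n(f)>0$ for all $f\in\mathcal O_\theta$ outside a meager subset of $\mathcal F$.*

*Proof.* (i) Use (2.2) with $F=\rho+\tilde f-f$. Since $\lambda^{-1}\le h/\theta$, we have $\|F\|\le C(h+\|\tilde f-f\|)$. Condition (2.5) holds with $\eta=q(\theta-\theta_*)$ and the fixed value $\gamma=C_\eta$. On the interval of existence, $G(t)=\sup_{s\le t}\|\nabla w(s)\|$ therefore satisfies
$$G\le C(\|F\|+G^2),\qquad G(0)=0.$$
If $c$ is small, continuity gives $G\le2C\|F\|$. Lemma 2.3 yields existence on $[0,T]$ and uniqueness. Since $P_t$ is a contraction, we also have $\|w\|\le C\|F\|$. Lemma 2.6 completes the estimate.

(ii) The set $\{\mathcal E_n\le\delta\}$ is closed in $\mathcal O$ for each $n$ and $\delta$. Indeed, along a convergent sequence in this set the feedbacks are uniformly bounded. By Lemma 2.3(b), so are the gradients. By Lemma 2.3(a), the maximal solution for the limiting cost obeys the same bound, is global, and is the limit of these solutions in $C^1_{\mathbf x}$.

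Consequently, the sets
$$D_{l,j}=\{f\in\mathcal O_\theta:\ \mathcal E_n(f)\le1/j\text{ for all }n\ge l\}$$
are closed in $\mathcal O_\theta$, and the union of their boundaries is meager. Suppose that $f\in\mathcal O_\theta$ lies outside this union and that $\mathcal E_n(f)\to0$. For every $j$, it then lies in the interior of some $D_{l,j}$. This interior contains a set $\{\tilde f:\max_{r<K}\|\nabla^r(\tilde f-f)\|<c\}$ for some $K$ and $c>0$. Taking $1/j<\delta$ contradicts Proposition 2.10. ∎

**Remark 2.12.** Approximate equilibria do not detect the threshold. The feedback generated by $v_*$ is an exact equilibrium for $f-\rho$. It is therefore an $O(\lambda^{-1}+\varepsilon^2)$-Nash equilibrium for $f$, whatever the value of $\lambda\varepsilon^2$. For a single controller, this already implies convergence of the values. The next section shows that it does not for a game.

## 3. Fast Switching $N$-player Game with Mean Field Interaction

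### 3.1. A relative performance game

In the following game, each player wants to finish ahead of the average of the others.

**Hypothesis 3.1.** $N\ge2$ is even, $d=m=1$, $b_1=0$ and $b_2=1$. The regimes are $\mathcal S=\{0,1\}$, with $q_{01}=q_{10}=1$ and $\sigma_1=1$. The terminal costs are
$$g^k(\mathbf x)=-x^k+\frac1{N-1}\sum_{j\ne k}x^j.$$

For $f=0$ and all $\lambda,\varepsilon$, we have $v_k=\bar v_k=g^k+t/2$, and every player exerts effort $\beta^k=1$. This effort is collectively wasted, because $\sum_kg^k=0$.

**Lemma 3.2.** *Under Hypothesis 3.1, $\theta_*(0)=\dfrac1{2N(N-1)}$.*

*Proof.* Write $\xi_j$ for the coordinates of $\xi$. A nonreal $z=x+\mathrm iy$ is an eigenvalue of $(N-1)M(\xi)$ if and only if $\sum_j\xi_j/(z+\xi_j)=1$. With $r_j=|z+\xi_j|^{-2}$, this means that $\sum r_j\xi_j=0$ and $\sum r_j\xi_j^2=1$.

Expanding $\sum r_j|z+\xi_j|^2=N$ gives $|z|^2\sum r_j=N-1$. Also $\sum r_j\xi_j(x+\xi_j)=1$. The Cauchy–Schwarz inequality yields
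$$|\xi|^2=y^2+\sum_jr_j\xi_j^2(x+\xi_j)^2\ge y^2+\frac1{\sum_jr_j}\ge\frac N{N-1}\,y^2.$$
Equality holds when half of the $\xi_j$ equal $N^{-1/2}$ and the rest equal $-N^{-1/2}$, since then $z^2=-(N-1)/N$. Hence $\Gamma^2=1/(N(N-1))$. ∎

**Remark 3.3.** In the setting of Section 2, suppose that $|B_0^j\nabla_j\bar v_k|\le L/N$ for all $j\ne k$, which is the usual mean field scaling. Bounding $\Gamma$ by the Frobenius norm of $M$ gives $\theta_*\le L^2/(2qN)$. The threshold then vanishes as $N\to\infty$.

### 3.2. The cell problem

Split the players into two equal groups using signs $s_k=\pm1$. Put $z=\sum_ks_kx^k$ and $\alpha=(N-1)^{-1/2}$. We look for solutions and running costs of the form
$$v_k=g^k+\tfrac t2+w^i(t,s_kz),\qquad f^k=\mathsf f^i(s_kz).$$
For $s_k=1$, write $p=\partial_zw^i(t,z)$ and $\check p=(\partial_zw^i)(t,-z)$. Then
$$H^i_k-f^k=-\tfrac12(p-1)^2-\big(\tfrac N2-1\big)(p-1)(\alpha^2+p)-\tfrac N2(\check p-1)(\alpha^2-p).$$
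The other group gives the same expression with $z$ replaced by $-z$.

Let $w_e'$ and $w_o'$ denote the derivatives of the even and odd parts of $w^i$. Then $p=w_e'+w_o'$ and $\check p=w_o'-w_e'$, so (Nash-HJB) becomes
$$\partial_tw^i=\tfrac N2\sigma_i^2\partial_z^2w^i+\alpha^2w_e'-w_o'-(N-\tfrac12)(w_e')^2+\tfrac12(w_o')^2-(N-1)w_e'w_o'+\lambda(w^{1-i}-w^i)+\mathsf f^i.$$
Put $\ell=Nh/(2\alpha)$, $\tau=\alpha t/\ell$ and $y=z/\ell$, and write
$$w^i=\alpha\ell\,(u^i_e+\alpha u^i_o)(\tau,y),\qquad\mathsf f^i=\alpha^2(F^i_e+\alpha F^i_o)(y).\tag{3.1}$$
For the pair $u=(u^0,u^1)$ we obtain
$$\partial_\tau u=Lu+\mathcal B(u,u)+F,\qquad u(0)=0.\tag{3.2}$$
Here
$$(Lu)^i=\frac{\sigma_i^2}h\,\partial_y^2u^i+\partial_y(u_e^i-u_o^i)+\vartheta_n(u^{1-i}-u^i),\qquad\vartheta_n=\tfrac12N(N-1)\theta_n.$$
The symmetric bilinear map $\mathcal B$ acts in each regime by
$$\mathcal B(u,u)=-\kappa_1(u_e')^2+\kappa_2(u_o')^2-\kappa_3u_e'u_o',\qquad\kappa_1=N-\tfrac12,\quad\kappa_2=\tfrac12\alpha^2,\quad\kappa_3=N-1.$$
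By Lemma 3.2, $\theta<\theta_*(0)$ is equivalent to $\vartheta:=\lim\vartheta_n<\frac14$. We write $\langle\cdot\rangle$ for the mean over a period.

**Proposition 3.4.** *Assume (2.7) with $\vartheta<\frac14$, and put $\delta_n=e^{-1/\varepsilon_n}$. There are $\nu,c_0,C>0$ such that the following holds for large $n$. For some unit vector $\mathsf p_n\in\mathbb R^2$, equation (3.2) with $F=\delta_n(\cos\nu y-\sin\nu y)\,\mathsf p_n$ has a global $2\pi/\nu$-periodic mild solution. It satisfies $\|\partial_yu\|\le C$ and*
$$\sum_{i=0,1}\langle\mathcal B(u^i,u^i)\rangle\le-c_0\qquad\text{for all }\tau\ge C/\varepsilon_n.$$

*Proof.* Let $\nu_*\in(\frac12,1]$ be the larger root of $\nu-\nu^2=\vartheta$. We take $\nu\in[\frac14+\frac12\nu_*,\nu_*)$, and will fix it close to $\nu_*$. The constants in Steps 1–3 are uniform in $\nu$ and in $n\ge n_0(\nu)$.

*Step 1: The linear part.* The functions $e_j=\cos j\nu y-\sin j\nu y$, $j\in\mathbb Z$, form an orthonormal basis. On mode $j$, the operator $L$ acts by the symmetric matrix
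$$\begin{pmatrix}j\nu-j^2\nu^2-\vartheta_n&\vartheta_n\\\vartheta_n&j\nu-j^2\nu^2/h-\vartheta_n\end{pmatrix}.$$
Mode $1$ has an eigenvalue $\mu_n\to\nu-\nu^2-\vartheta>0$, with unit eigenvector $\mathsf p_n\to(1,0)$. Since $\nu$ is bounded away from $\frac12$, every other eigenvalue of a mode $j\ne0$ is at most $-cj^2$. Mode $0$ does not influence the other modes in (3.2).

Put $\Psi=e_1\mathsf p_n$. Let $\Pi$ be the orthogonal projection that removes mode $0$ and the component along $\Psi$. For $u=\sum_j\hat u_je_j$, set $|u|_0=\sum|\hat u_j|$ and $|u|_1=\sum|j||\hat u_j|$. Then
$$|\mathcal B(u,\tilde u)|_0\le C|u|_1|\tilde u|_1,\qquad|e^{\tau L}\Pi u|_1\le C\tau^{-1/2}e^{-c\tau}|u|_0.\tag{3.3}$$
In particular, (3.2) has a local solution, which continues while $|u|_1$ is bounded.

*Step 2: The cubic coefficient.* Direct computation gives
$$2\mathcal B(e_1,e_j)=j\nu^2\big[(\kappa_2-\kappa_1)\cos((j-1)\nu y)+(\kappa_1+\kappa_2)\cos((j+1)\nu y)-\kappa_3\sin((j+1)\nu y)\big].$$
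Let $\kappa_0=\kappa_1-\kappa_2>0$ and $\kappa_\pm=\kappa_1+\kappa_2\pm\kappa_3>0$. Then
$$\mathcal B(e_1,e_1)=\tfrac14\nu^2(-2\kappa_0+\kappa_+e_2+\kappa_-e_{-2}),\tag{3.4}$$
$$\langle2\mathcal B(e_1,e_2)e_1\rangle=-\nu^2\kappa_0,\qquad\langle2\mathcal B(e_1,e_{-2})e_1\rangle=-\nu^2\kappa_-.$$
Put $\Phi=-L^{-1}\Pi\mathcal B(\Psi,\Psi)$, which lies in modes $\pm2$, and put $\Lambda_n=-\langle2\mathcal B(\Psi,\Phi)\cdot\Psi\rangle$. As $n\to\infty$,
$$\Lambda_n\to\frac{\nu^4}4\Big(\frac{\kappa_0\kappa_+}{4\nu^2-2\nu+\vartheta}+\frac{\kappa_-^2}{4\nu^2+2\nu+\vartheta}\Big).$$
This limit is bounded below by a positive constant. Hence $a=\sqrt{\mu_n/\Lambda_n}$ has a positive limit, which we can make as small as we wish by taking $\nu$ close to $\nu_*$. For large $n$ we have $\delta_n\le a^4$.

*Step 3: The amplitude equation.* Write the mean-zero part of $u$ as $A\Psi+A^2\Phi+R$, with $A(\tau)\in\mathbb R$ and $R=\Pi R$. Consider the maximal interval starting at $0$ on which $|A|<2a$ and $|R|_1<a$. There,
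$$\dot A=\mu_nA-\Lambda_nA^3+\delta_n+O\big(A^4+|A||R|_1+|R|_1^2\big),$$
$$\dot R=LR-2A\dot A\,\Phi+O\big(|A|^3+|A||R|_1+|R|_1^2\big).$$
The last remainder lies in the range of $\Pi$ and is measured in $|\cdot|_0$.

Let $\bar A$ and $\bar R$ be the running suprema of $|A|$ and $|R|_1$. The first equation gives $|\dot A|\le\delta_n+Ca^2\bar A+Ca\bar R$. Insert this in the second equation and use (3.3). After absorbing a term $Ca\bar R$, we get
$$\bar R\le C\bar A(\delta_n+a\bar A)\le Ca^3.$$
Thus $|R|_1$ cannot reach $a$ if $a$ is small. Returning to the first equation, we find
$$|\dot A-\mu_nA+\Lambda_nA^3-\delta_n|\le Ca(\delta_n+\bar A^3)\le\tfrac12\delta_n+\tfrac1{32}\Lambda_n\bar A^3.\tag{3.5}$$

*Step 4: Growth and saturation.* Recall that $\mu_n=\Lambda_na^2$. While $A=\bar A\le a/2$, inequality (3.5) gives $\dot A\ge\frac12(\mu_nA+\delta_n)$. So $A$ increases from $0$ and reaches $a/2$ by the time
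$$\frac2{\mu_n}\log\Big(1+\frac{\mu_na}{2\delta_n}\Big)=O(1/\varepsilon_n).$$
At any later time with $A=a/2$, we have $\dot A\ge\Lambda_na^3(\frac12-\frac18-\frac14)>0$. If $A$ reached $2a$, we would have $\dot A\le\Lambda_na^3(2-8+\frac14)+\frac32\delta_n<0$, which is impossible at a first hitting time.

Hence the solution is global, and $a/2\le A<2a$ after a time $O(1/\varepsilon_n)$. From then on, (3.4) gives
$$\sum_i\langle\mathcal B(u^i,u^i)\rangle=-\tfrac12\nu^2\kappa_0A^2+O(a^3)\le-\tfrac1{16}\nu^2\kappa_0a^2,$$
provided $\nu$ was fixed close enough to $\nu_*$. ∎

### 3.3. The threshold for the values

**Theorem 3.5.** *Assume Hypothesis 3.1 and (2.7). Let $v^n$ denote the equilibrium values for the parameters $(\lambda_n,\varepsilon_n)$ and a running cost $f_n\in\mathcal F$.*

(i) *Suppose that $\theta>\frac1{2N(N-1)}$. For every sequence with $\|f_n\|\to0$, the game has a unique bounded Markovian Nash equilibrium for large $n$, and $v_k^n\to g^k+t/2$ uniformly.*

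(ii) *Suppose that $\theta<\frac1{2N(N-1)}$. There are $c>0$ and time-independent running costs with $\|\nabla^lf_n\|=O(\varepsilon_n^K)$ for all $l$ and $K$, such that the game has a unique bounded Markovian Nash equilibrium for large $n$, and*
$$v_k^n(t,\mathbf x,i)\le g^k(\mathbf x)+\big(\tfrac12-c\big)t+o(1)$$
*uniformly in $k,t,\mathbf x,i$. The averaged values for $f_n$ still converge to $g^k+t/2$.*

*Proof.* Part (i) follows from Theorem 2.11(i) and Lemma 3.2.

For (ii), take $u$ and $F$ from Proposition 3.4, and define $w$ and $f_n$ by (3.1). Then $\|\nabla^lf_n\|\le C_le^{-1/\varepsilon_n}\varepsilon_n^{-2l}$. The resulting $v^n$ is a mild solution of (Nash-HJB) with bounded gradient. By Lemma 2.3, it is the value of the unique bounded Markovian equilibrium.

Let $m^i(t)=\langle w^i(t)\rangle$. The function $w^i$ has a uniformly bounded derivative and period $O(h)$, so $w^i=m^i+O(h)$. Moreover,
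$$\dot m^i=\lambda_n(m^{1-i}-m^i)+\alpha^2\langle\mathcal B(u^i,u^i)\rangle,\qquad m^i(0)=0.$$
Subtracting the two equations gives $m^0-m^1=O(\lambda_n^{-1})$. The time $\tau=C/\varepsilon_n$ corresponds to $t=O(\varepsilon_n)$, so adding them gives
$$m^0+m^1\le-\alpha^2c_0t+O(\varepsilon_n).$$
The inequality follows with $c=\alpha^2c_0/2$. The last assertion follows from Lemma 2.3(a). ∎

**Remark 3.6.** Since $\sum_kg^k=0$, the equilibria in (ii) satisfy
$$\frac1N\sum_k\mathbb E\int_0^T|\beta_s^k|^2ds\le(1-2c)T+o(1)$$
from every initial state. The failure of averaging is therefore visible along the equilibrium path: the players jointly reduce their effort.

## 4. Conclusion

For smooth games with quadratic control costs and one quiet regime, ellipticity of the averaged Nash system does not guarantee averaging of the equilibrium. High frequencies grow in the quiet regime at rate up to $\Gamma^2/(2\varepsilon^2)$, and switching removes them at rate $\lambda q$. The balance of these two rates gives the threshold in Theorem 2.11.

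Two questions are left open. We have not treated the critical case $\theta=\theta_*$. Also, for a fixed generic running cost we have proved only that the strategies fail to converge uniformly. The failure for the values in Theorem 3.5 uses running costs that depend on $n$ and tend to zero, and we do not know whether the values fail to converge for a fixed generic cost.

## References

[1] O. Alvarez and M. Bardi. Ergodicity, stabilization, and singular perturbations for Bellman–Isaacs equations. *Mem. Amer. Math. Soc.*, 204, 2010.

[2] A. Bensoussan and J. Frehse. Stochastic games for $N$ players. *J. Optim. Theory Appl.*, 105, 2000.

[3] A. Bressan. Noncooperative differential games. *Milan J. Math.*, 79, 2011.

[4] A. Bressan and W. Shen. Semi-cooperative strategies for differential games. *Internat. J. Game Theory*, 32, 2004.

[5] A. Bressan and W. Shen. Small BV solutions of hyperbolic noncooperative differential games. *SIAM J. Control Optim.*, 43, 2004.

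[6] R. Carmona and F. Delarue. *Probabilistic Theory of Mean Field Games with Applications II*. Springer, 2018.

[7] M. Cirant, J. Jackson, and D. F. Redaelli. A non-asymptotic approach to monotone stochastic differential games with many players. arXiv:2505.01526, 2025.

[8] M. C. Cross and P. C. Hohenberg. Pattern formation outside of equilibrium. *Rev. Modern Phys.*, 65, 1993.

[9] R. Dumitrescu, J. Gutierrez Pineda, and P. Tankov. Fast and slow mean-field games. arXiv:2608.03376, 2026.

[10] D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Lecture Notes in Mathematics 840. Springer, 1981.

[11] A. Friedman. Stochastic differential games. *J. Differential Equations*, 11, 1972.

[12] B. F. Gardner and J. B. Cruz. Well-posedness of singularly perturbed Nash games. *J. Franklin Inst.*, 306, 1978.

[13] E. Grenier. On the nonlinear instability of Euler and Prandtl equations. *Comm. Pure Appl. Math.*, 53, 2000.

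[14] Y. Guo and W. A. Strauss. Instability of periodic BGK equilibria. *Comm. Pure Appl. Math.*, 48, 1995.

[15] H. K. Khalil and P. V. Kokotović. Feedback and well-posedness of singularly perturbed Nash games. *IEEE Trans. Automat. Control*, 24, 1979.

[16] T. Sugaya and A. Wolitzky. Monitoring versus discounting in repeated games. *Econometrica*, 91, 2023.

[17] M. Wang and P. Chakraborty. $N$-player stochastic differential games with regime switching and mean field convergence. arXiv:2502.18333, 2025.

[18] H. Xing and G. Žitković. A class of globally solvable Markovian quadratic BSDE systems and applications. *Ann. Probab.*, 46, 2018.

[19] G. Yin and Q. Zhang. *Continuous-Time Markov Chains and Applications: A Two-Time-Scale Approach*. Second edition. Springer, 2013.
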